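# Convergence of the Stochastic Heavy Ball Method With Arbitrary Block Updating: An Exact Step Size Condition and Matching Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tadipatri and Vidyasagar proved the almost sure convergence of the stochastic Heavy Ball (SHB) algorithm with biased gradients, for a scalar step size and a constant momentum. We allow a positive semidefinite matrix step size, so that blocks of coordinates can be updated in any order, and a time-varying momentum. The cumulative step size is replaced by a variational quantity $\Lambda_t$, called the effective time.

(i) All conclusions of their main theorem hold when $\Lambda_t\to\infty$, under weaker summability conditions.

(ii) For every deterministic block schedule with vanishing steps, $\Lambda_t\to\infty$ is also necessary, even for Polyak–Łojasiewicz (PL) functions and exact gradients.

(iii) With exact gradients, the error on a PL function decays exponentially in $\Lambda_t$. In dimension at least three, a lower bound of the same form holds for each such schedule. Almost sure rates with bias and noise are also given.

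In particular, SHB can fail on a PL function even though every coordinate satisfies the Robbins–Monro conditions.

## 1 Introduction

This paper concerns the following version of Polyak's Heavy Ball method [13] for minimizing $J:\mathbb R^d\to\mathbb R$:
$$\theta_{t+1}=\theta_t+\mu_t(\theta_t-\theta_{t-1})-A_th_{t+1}.\tag{1}$$
Here $h_{t+1}$ is a stochastic gradient, $\mu_t\ge0$ is the momentum, and $A_t$ is a symmetric positive semidefinite matrix. Full-coordinate updating is the case $A_t=\alpha_tI$. In block updating, $A_t$ is diagonal, with zeros at the coordinates that are not selected. Our aim is to determine which schedules $\{A_t\}$ guarantee convergence, and how fast.

### 1.1 Literature Review

Let $\{\mathcal F_t\}$ be a filtration to which $\theta_t$, $A_t$ and $h_t$ are adapted, with $\theta_{-1}$ being $\mathcal F_0$-measurable. Write $E_t$ for $E(\cdot\mid\mathcal F_t)$, and decompose
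$$h_{t+1}=g_t+x_t+\zeta_{t+1},\qquad g_t=\nabla J(\theta_t),\qquad x_t=E_t(h_{t+1})-g_t .$$
With $\inf J=0$, the error model of Karandikar and Vidyasagar [6] is
$$\|x_t\|\le B_t(1+\|g_t\|),\qquad E_t\|\zeta_{t+1}\|^2\le M_t^2(1+J(\theta_t)).\tag{2}$$
We use it throughout, and allow $B_t$ and $M_t$ to be $\mathcal F_t$-measurable.

Our starting point is the main theorem of Tadipatri and Vidyasagar [18, Theorem 5]. It takes $\mu_t\equiv\mu<1$ and $A_t=\alpha_tI$, and assumes that
$$\sum\alpha_t^2<\infty,\qquad\sum\alpha_tB_t<\infty,\qquad\sum\alpha_t^2M_t^2<\infty,\qquad\sum\alpha_t=\infty.\tag{3}$$
It concludes that $J(\theta_t)\to0$ almost surely under a Kurdyka–Łojasiewicz type condition. Three block updating rules are also treated there. Each samples coordinates uniformly and rescales them, so that the mean search direction is unchanged.

Vidyasagar [20] extends this theorem, still under (3), to Nesterov's method and to slowly varying, possibly random momentum bounded away from one. For unbiased gradients, almost sure convergence of momentum methods is studied in [5, 11, 15, 17], and rates under gradient domination in [21, 22]. All of these papers use a scalar step size.

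Among results with non-scalar steps, those of Patel, Zhang and Tian [12] require $\sum\lambda_{\min}(A_t)=\infty$, which fails if some coordinate is idle at every step. Leluc and Portier [9] treat adaptive random coordinate sampling without momentum, under conditions on the sampling probabilities. Arbitrary blocks are allowed in [7] for $\ell_\infty$-contractions, and in [2] with bounds that depend on how much of the gradient each block captures.

Two classical works are closest in spirit to ours. Tseng and Bertsekas [19] allow "quasi-cyclic" orders, in which the reciprocals of the cycle lengths have a divergent sum, for a class of convex problems. Powell [14] shows that exact coordinate minimization can cycle on a nonconvex function of three variables. Related excitation conditions arise in linear regression; see [24]. We know of no earlier characterization of the block schedules that succeed on all PL functions.

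### 1.2 Contributions of the Paper

- Theorem 1 contains [18, Theorem 5]. It allows singular random matrix steps and irregular deterministic momentum, which may tend to one. The condition $\sum\alpha_t=\infty$ becomes $\Lambda_t\to\infty$.
- Theorem 4 shows that this condition is necessary and sufficient for deterministic block schedules with vanishing steps.
- Theorems 2 and 3 show that $\Lambda_t$ also determines the worst-case rate on PL functions, up to the constant in the exponent.
- Even in the setting of [18], the first condition in (3) is replaced by an eventual upper bound on $\alpha_t$, and the second by $\sum\alpha_t\min(B_t,B_t^2)<\infty$. The latter is sharp for monotone $B_t$.

The use of the squared bias is familiar from work on methods without momentum [1, 9]. The main new ingredients are the effective time and the lower bound construction.

### 1.3 Organization of the Paper

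Section 2 collects assumptions and known results. Section 3 proves the convergence theorems, and Section 4 proves their converses for block updating. Section 5 gives examples, and Section 6 lists open questions.

## 2 Reprise of Relevant Results

### 2.1 Standing Assumptions and Their Significance

We use the standing assumptions of [18].

- **(S1)** $J$ is $C^1$ and $\nabla J$ is $L$-Lipschitz.
- **(S2)** $J$ attains its infimum, which is normalized to $0$.

Let $\rho(\theta)$ be the distance from $\theta$ to the set of minimizers. The next three properties are assumed only where stated.

- **(PL)** $\|\nabla J\|^2\ge KJ$ for some $K>0$.
- **(KL')** $\|\nabla J\|\ge\psi(J)$, where $\psi(0)=0$ and $\psi$ has a positive infimum on each compact subset of $(0,\infty)$.
- **(NSC)** The sublevel sets of $J$ are compact.

Clearly (PL) implies (KL'). The property (NSC) in [18] includes a further inequality, which we do not need.

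Assumptions (S1) and (S2) give the standard bounds
$$J(\theta+\phi)\le J(\theta)+\langle\nabla J(\theta),\phi\rangle+\tfrac L2\|\phi\|^2,\qquad\|\nabla J\|^2\le2LJ.\tag{4}$$
Together they show that $\sqrt J$ is $\sqrt{L/2}$-Lipschitz. In particular, $J(\theta+\phi)\le2J(\theta)+L\|\phi\|^2$.

### 2.2 Relevant Results From Probability and Analysis

**Lemma 1** (Robbins–Siegmund [16]). *Suppose nonnegative adapted processes satisfy $E_tV_{t+1}\le(1+e_t)V_t+e_t-D_t$. Then, almost surely on $\{\sum e_t<\infty\}$, $V_t$ converges and $\sum D_t<\infty$.*

**Lemma 2** (see [3, Chapter 4]). *Let $\{\xi_t\}$ be adapted. If $E_t\xi_{t+1}=0$, then $\sum\xi_t$ converges almost surely on $\{\sum E_t\xi_{t+1}^2<\infty\}$. If instead $\xi_t\ge0$, then $\sum\xi_t<\infty$ almost surely on $\{\sum E_t\xi_{t+1}<\infty\}$.*

**Lemma 3** (Whitney's extension theorem for $C^{1,1}$ functions; see [4, 8, 23]). *Let $S\subset\mathbb R^d$, $f:S\to\mathbb R$ and $g:S\to\mathbb R^d$. Suppose that, for all $x,y\in S$,*
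$$\|g(x)-g(y)\|\le C\|x-y\|,\qquad|f(x)-f(y)-\langle g(y),x-y\rangle|\le C\|x-y\|^2.$$
*Then some $F:\mathbb R^d\to\mathbb R$ with globally Lipschitz gradient satisfies $F=f$ and $\nabla F=g$ on $S$.*

## 3 Convergence Theorems for the SHB Algorithm

### 3.1 Preliminaries

The momentum sequence is deterministic, and we assume that for every $t\ge-1$,
$$m_t:=1+\mu_{t+1}+\mu_{t+1}\mu_{t+2}+\cdots<\infty .$$
Define
$$G_t=m_tA_t,\qquad a_t=\lambda_{\max}(G_t),\qquad T_t=\sum_{j<t}a_j,\qquad\beta_t=1-1/m_t .$$
If $\mu_t\le\bar\mu<1$, then $1\le m_t\le1/(1-\bar\mu)$, so $G_t$ and $A_t$ differ by a bounded factor.

Put $v_t=\theta_t-\theta_{t-1}$, $u_t=(m_{t-1}-1)v_t$ and $w_t=\theta_t+u_t$. Since $m_{t-1}=1+\mu_tm_t$, equation (1) gives
$$m_tv_{t+1}=u_t-G_th_{t+1},\qquad w_{t+1}=w_t-G_th_{t+1},\qquad u_{t+1}=\beta_t(u_t-G_th_{t+1}).\tag{5}$$
This is the change of variables of [17], with its parameter recursion solved backward from infinity.

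Note that $m_s\prod_{j=s}^{t-1}\beta_j=\mu_{s+1}\cdots\mu_tm_t$ is a tail of the series defining $m_s$. It tends to zero for every $s$, and therefore $\sum1/m_t=\infty$.

**Definition 1.** The *energy* of vectors $p_s,\dots,p_t\in\mathbb R^d$ is
$$\mathcal E_{s,t}(p)=\sum_{j=s}^{t-1}\Big(p_j^\top G_jp_j+\frac{\|p_{j+1}-p_j\|^2}{a_j}\Big),$$
where $0/0=0$ and $c/0=\infty$ for $c>0$. Let $\Lambda_{s,t}$ be its minimum over sequences of *unit* vectors. The *effective time* is $\Lambda_t=\Lambda_{0,t}$.

The minimum exists by lower semicontinuity. One may think of $p_j$ as a gradient direction that tries to avoid being updated. It pays for its exposure to $G_j$, and it pays for turning. Only the schedule enters the definition.

**Lemma 4.** *Let $s\le t$.*

*(a) $\sum_{j=s}^{t-1}\lambda_{\min}(G_j)\le\Lambda_{s,t}\le T_t-T_s$, and $0\le\Lambda_t-\Lambda_s\le T_t-T_s$. In particular, $\Lambda_t=T_t$ for scalar steps.*

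*(b) Every sequence $p$ satisfies $\mathcal E_{s,t}(p)\ge\Lambda_{s,t}\min_{s\le j\le t}\|p_j\|^2$.*

*(c) $\Lambda_t\ge\Lambda_s+\Lambda_{s,t}$. If $a_j\le\bar a$ for $j\ge s$, then also $\Lambda_t\le\Lambda_s+\Lambda_{s,t}+\bar a+4$.*

*(d) Suppose the $G_j$ are diagonal, $\sigma=\lambda_{\min}(\sum_{j=s}^{t-1}G_j)>0$, and $H=T_t-T_s$. Then every sequence $p$ satisfies $\mathcal E_{s,t}(p)\ge\frac12\min(\sigma,1/H)\|p_s\|^2$.*

**Proof.** (a) The lower bounds are immediate. For the upper bounds, keep $p_j$ constant on $[s,t]$.

(b) Project each $p_j$ onto the ball of radius $\min_j\|p_j\|$ about the origin. This increases neither part of the energy.

(c) The first inequality follows by restriction. The second follows from (a) if $T_t-T_s<1$. Otherwise, let $s'$ be the first index with $T_{s'}-T_s\ge1$. Take minimizers $p$ on $[0,s]$ and $p'$ on $[s,t]$, with signs chosen so that $\langle p_s,p'_{s'}\rangle\ge0$. Join $p_s$ to $p'_{s'}$ along a great circle, at constant speed with respect to $T_j$. The junction costs at most $(1+\bar a)+\pi^2/4$.

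(d) For each coordinate $i$ and each $j\in[s,t]$, the Cauchy–Schwarz inequality gives
$$p_{s,i}^2\le2p_{j,i}^2+2H\sum_{k=s}^{t-1}(p_{k+1,i}-p_{k,i})^2/a_k .$$
Average over $j\in[s,t)$ with weights proportional to $(G_j)_{ii}$, and sum over $i$. ∎

### 3.2 Convergence of the SHB Algorithm With Matrix Step Sizes

All hypotheses and conclusions in this subsection are understood almost surely.

**Theorem 1.** *Suppose (S1), (S2) and (2) hold, and that*
$$m_ta_t\le\frac1{40L}\ \text{ for all large }t,\qquad\sum a_t\min(B_t,B_t^2)<\infty,\qquad\sum a_t^2M_t^2<\infty.\tag{6}$$

1. *$J(\theta_t)$ converges to a finite random variable, and $\{\nabla J(\theta_t)\}$ is bounded.*
2. *If $\Lambda_t\to\infty$, then $\liminf\|\nabla J(\theta_t)\|=0$. If (KL') also holds, then $J(\theta_t)\to0$ and $\nabla J(\theta_t)\to0$.*
3. *If $\Lambda_t\to\infty$ and both (KL') and (NSC) hold, then $\rho(\theta_t)\to0$.*
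4. *If $A_t=\alpha_tI$ and $\sum a_t=\infty$, then $\nabla J(\theta_t)\to0$ even without (KL').*

**Proof.** We add one term to a Lyapunov function of the kind used in [11, 18]. It measures the distance from $w_t$ to a running average $y_t$. We then show that the gradients at $y_t$ have finite energy, and apply Lemma 4.

Let $\eta_t=\min(La_t,1)$, $y_0=w_0$ and $y_{t+1}=y_t+\eta_t(w_t-y_t)$. Then $n_t=w_t-y_t$ satisfies
$$n_{t+1}=(1-\eta_t)n_t-G_th_{t+1}.$$
Write $|z|_t^2=z^\top G_tz$, so that $|z|_t^2\le a_t\|z\|^2$ and $\|G_tz\|^2\le a_t|z|_t^2$. Define
$$V_t=J(w_t)+\frac L2\|u_t\|^2+\frac L{20}\|n_t\|^2,\qquad D_t=|g_t|_t^2+\frac L{m_t}\|u_t\|^2+L\eta_t\|n_t\|^2,$$
$$e_t=a_t\min(B_t,B_t^2)+a_t^2(B_t^2+M_t^2)+(a_t+a_t^2)\,\mathbf 1\{m_ta_t>1/(40L)\}.$$
By (6), both $a_t$ and $a_tB_t$ are bounded. Thus $a_t^2B_t^2=O(a_t\min(B_t,B_t^2))$, and $\sum e_t<\infty$.

In this proof, $C$ depends only on $L$. By (2) and (4),
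$$J(\theta_t)\le2V_t,\quad\|g_t\|^2\le4LV_t,\quad\|x_t\|^2\le CB_t^2(1+V_t),\quad E_t\|\zeta_{t+1}\|^2\le2M_t^2(1+V_t).$$
The symbols $\xi_{t+1}$ and $R_{t+1}\ge0$ denote $\mathcal F_{t+1}$-measurable variables, not always the same ones, such that
$$E_t\xi_{t+1}=0,\qquad E_t\xi_{t+1}^2\le Ce_tV_t(1+V_t),\qquad E_tR_{t+1}\le Ce_t(1+V_t).\tag{7}$$

*Step 1: One-step inequalities.* From (4), (5) and the recursion for $n_t$,
$$V_{t+1}\le V_t-\frac L{2m_t}\|u_t\|^2-\frac{L\eta_t}{20}\|n_t\|^2-\langle g_t+b_t,G_th_{t+1}\rangle+2L\|G_th_{t+1}\|^2,$$
where
$$b_t=\nabla J(w_t)-g_t+L\beta_t^2u_t+\tfrac L{10}(1-\eta_t)n_t,\qquad\|b_t\|^2\le8L^2\|u_t\|^2+\tfrac{L^2}{50}\|n_t\|^2 .$$
Take $\xi_{t+1}=-\langle g_t+b_t,G_t\zeta_{t+1}\rangle$. The remaining terms satisfy
$$-\langle g_t+b_t,G_tg_t\rangle\le-\tfrac34|g_t|_t^2+a_t\|b_t\|^2,$$
$$|\langle g_t+b_t,G_tx_t\rangle|\le\begin{cases}\frac14|g_t|_t^2+\frac14a_t\|b_t\|^2+2a_t\|x_t\|^2,&B_t\le1,\\ Ca_tB_t(1+V_t),&B_t>1,\end{cases}$$
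$$\|G_th_{t+1}\|^2\le3a_t|g_t|_t^2+3a_t^2(\|x_t\|^2+\|\zeta_{t+1}\|^2).$$
If $m_ta_t\le1/(40L)$, then $\eta_t=La_t$ and
$$\tfrac54a_t\|b_t\|^2+6La_t|g_t|_t^2\le\frac L{4m_t}\|u_t\|^2+\frac{L\eta_t}{40}\|n_t\|^2+\tfrac14|g_t|_t^2 .$$
Otherwise the left side is at most $C(a_t+a_t^2)V_t$, and we include it in $R_{t+1}$. In both cases,
$$V_{t+1}\le V_t-\tfrac1{40}D_t+\xi_{t+1}+R_{t+1}.\tag{8}$$

Next, let $(z_t,\kappa_t)$ stand for either $(u_t,1/m_t)$ or $(n_t,\eta_t)$. Then $z_{t+1}=(1-\kappa_t)z_t-c_tG_th_{t+1}$ with $c_t\in[0,1]$, and $L\kappa_t\|z_t\|^2\le D_t$. Also, $La_t\le\kappa_t$ whenever $m_ta_t\le1/(40L)$. Expand the square, use $|\langle z_t,G_tg_t\rangle|\le a_t\|z_t\|^2+|g_t|_t^2$, and treat the bias and the noise as above. This gives
$$\big|\,\|z_{t+1}\|^2-\|z_t\|^2-\xi_{t+1}\big|\le CD_t+R_{t+1}.\tag{9}$$

Finally, let $\hat g_t=\nabla J(y_t)$. Then
$$\|\hat g_t-g_t\|\le L(\|u_t\|+\|n_t\|),\qquad\|\hat g_{t+1}-\hat g_t\|\le L\eta_t\|n_t\|.$$
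Hence, for all large $s$ and all $t\ge s$,
$$\mathcal E_{s,t}(\hat g)\le C\sum_{j=s}^{t-1}D_j.\tag{10}$$

*Step 2: Item 1.* By (8) and Lemma 1, $V_t$ converges and $\sum D_t<\infty$. By (7) and Lemma 2, the series $\sum\xi_t$ and $\sum R_t$ converge. Thus (9) shows that $\|u_t\|^2$ and $\|n_t\|^2$ converge, and so does $J(w_t)$.

Since $\sum\|u_t\|^2/m_t<\infty$ and $\sum1/m_t=\infty$, we have $u_t\to0$. As $\sqrt J$ is Lipschitz, $J(\theta_t)$ converges. The gradients are bounded by (4).

*Step 3: Items 2–4.* In these items $\sum a_t=\infty$, by Lemma 4(a). Hence $n_t\to0$ by the argument used for $u_t$, and $\hat g_t-g_t\to0$.

By Lemma 4(c), $\Lambda_{s,t}\to\infty$ as $t\to\infty$ for each $s$. So (10) and Lemma 4(b) give $\inf_{j\ge s}\|\hat g_j\|=0$ for every large $s$. Therefore $\liminf\|g_t\|=0$. Under (KL'), a positive limit of $J(\theta_t)$ would keep $\|g_t\|$ away from zero. Hence $J(\theta_t)\to0$, and $g_t\to0$ by (4). This proves Item 2.

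Under (NSC), the iterates are bounded and all their cluster points are minimizers. This proves Item 3.

For Item 4, apply Lemma 4(d) on a window with $1\le T_t-T_s\le1+\sup_ja_j$. Together with (10), it gives $\|\hat g_s\|^2=O(\sum_{j\ge s}D_j)\to0$. ∎

**Theorem 2.** *Suppose the hypotheses of Theorem 1 hold, together with (PL) and $\Lambda_t\to\infty$. There is a $\lambda_0>0$, depending only on $K$ and $L$, with the following property. If $\{\varepsilon_t\}$ is positive, nonincreasing and adapted, and*
$$\sup_{s\le t}\frac{\varepsilon_s}{\varepsilon_t}e^{-\lambda_0(\Lambda_t-\Lambda_s)}<\infty,\qquad\sum_t\frac{a_t\min(B_t,B_t^2)+a_t^2M_t^2}{\varepsilon_t}<\infty,\tag{11}$$
*then $J(\theta_t)=o(\varepsilon_t)$ and $\|\nabla J(\theta_t)\|^2=o(\varepsilon_t)$. In particular, with exact gradients, $J(\theta_t)=o(e^{-\lambda_0\Lambda_t})$.*

**Proof.** We use time windows, as in [15], but measure them in effective time. Let $\bar a=1/(40L)$, $H=2\bar a+5$ and $t_k=\min\{t:\Lambda_t\ge kH\}$. For large $k$, Lemma 4 gives
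$$kH\le\Lambda_{t_k}\le kH+\bar a,\qquad\Lambda_{t_k,t_{k+1}}\ge1 .$$
For $t_k\le t<t_{k+1}$, define
$$X_t=\varepsilon_{t_k}+\max_{t_k\le j\le t}V_j,\qquad W_k=\varepsilon_{t_k}+\max_{t_k\le j\le t_{k+1}}V_j .$$
The process $X_t$ is adapted, with $X_t\ge\varepsilon_t$ and $X_t^2\ge\varepsilon_tV_t$. Moreover, $V_t$ is bounded and $\sum e_t/\varepsilon_t<\infty$. By (7) and Lemma 2, the series $\sum\xi_{t+1}/X_t$ and $\sum R_{t+1}/X_t$ converge.

Within each window $X_t$ is nondecreasing. Summation by parts therefore shows that the sums of $\xi_{t+1}$ and of $R_{t+1}$ over subintervals of the $k$-th window are $o(W_k)$, uniformly in the subinterval. So (8) yields
$$V_t+\frac1{40}\sum_{j=s}^{t-1}D_j\le V_s+o(W_k),\qquad t_k\le s\le t\le t_{k+1}.\tag{12}$$
In particular, $W_k\le2(V_{t_k}+\varepsilon_{t_k})$ for large $k$.

Let $\mathcal D_k=\sum_{j=t_k}^{t_{k+1}-1}D_j$, and let $C$ now depend on $K$ and $L$. For either choice of $(z_j,\kappa_j)$, the sum of $\kappa_j$ over the window is at least $L\Lambda_{t_k,t_{k+1}}\ge L$. Thus $\|z_j\|^2\le\mathcal D_k/L^2$ at some index in the window. By (9),
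$$\max_{t_k\le j\le t_{k+1}}(\|u_j\|^2+\|n_j\|^2)\le C\mathcal D_k+o(W_k).$$
By (10) and Lemma 4(b), some $j\in[t_k,t_{k+1}]$ has $\|\hat g_j\|^2\le C\mathcal D_k$. Since (PL) gives $J(w_j)\le2\|\hat g_j\|^2/K+L\|n_j\|^2$, this index satisfies $V_j\le C\mathcal D_k+o(W_k)$. Applying (12) twice,
$$V_{t_{k+1}}\le C\mathcal D_k+o(W_k)\le40C(V_{t_k}-V_{t_{k+1}})+o(W_k).$$
Hence $V_{t_{k+1}}\le qV_{t_k}+o(\varepsilon_{t_k})$ for large $k$, where $q<1$ depends only on $K$ and $L$.

Choose $\lambda_0$ so that $qe^{\lambda_0H}<1$. By (11), $\varepsilon_{t_j}/\varepsilon_{t_k}=O(e^{\lambda_0H(k-j)})$ for $j\le k$. Iterating the recursion gives $V_{t_k}=o(\varepsilon_{t_k})$. For $t$ in the $k$-th window, $\varepsilon_{t_k}/\varepsilon_t$ is bounded, so $J(\theta_t)\le2W_k=o(\varepsilon_t)$. The gradient bound follows from (4). ∎

### 3.3 Application to Zero-Order Methods

Consider the setting of [18, Theorem 6]. The momentum is constant, $A_t=\alpha_tI$, $B_t=O(t^{-\gamma})$ and $M_t=O(t^\delta)$ with $\delta\ge0$. The step size lies between positive multiples of $t^{-1+\phi'}$ and $t^{-1+\phi}$, where $0<\phi'\le\phi$. Then $\varepsilon_t=(t+1)^{-\lambda}$ satisfies (11), and so $J(\theta_t)=o(t^{-\lambda})$, whenever
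$$0<\lambda<\min\{1-2(\phi+\delta),\;2\gamma-\phi\}.$$
The bound in [18] has $\gamma$ in place of $2\gamma$.

For example, take the two-point simultaneous perturbation estimate considered in [18]:
$$h_{t+1}=\frac{J(\theta_t+c_t\Delta_{t+1})-J(\theta_t-c_t\Delta_{t+1})+N_{t+1}}{2c_t}\,\Delta_{t+1}.$$
Here $c_t\in(0,1]$, and $\Delta_{t+1}$ is a vector of independent symmetric signs, independent of $\mathcal F_t$. Given $\mathcal F_t$ and $\Delta_{t+1}$, the noise $N_{t+1}$ has zero mean and bounded variance.

By (S1), $B_t=O(c_t)$ and $M_t=O(1/c_t)$. Thus the requirement $\sum\alpha_tc_t<\infty$ becomes $\sum\alpha_tc_t^2<\infty$. With $c_t=(t+1)^{-1/4}$ and small $\phi$, every exponent $\lambda<1/2$ is attained, whereas the bound in [18] gives at best $\lambda<1/3$.

## 4 Converse Theorems for Block Updating

### 4.1 Types of Block Updating Considered

From now on $A_t$ is diagonal. Theorems 1 and 2 allow the block to be chosen as any function of the past.

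Lemma 4 gives a simple test. Divide time into consecutive windows. Suppose that in the $k$-th window $T_t$ increases by $H_k$, and each diagonal entry of $\sum G_j$ is at least $\sigma_k>0$. Then
$$\Lambda_t\ge\frac12\sum_k\min(\sigma_k,1/H_k),\tag{13}$$
where the sum is over the windows completed by time $t$.

The three randomized rules of [18] are also covered, by regarding the sampling as noise, as is done there. This replaces $M_t^2$ by $O(1+B_t^2+M_t^2)$, so (3) still implies (6).

For the converses, the schedule is deterministic. We first construct a slow trajectory, and then a PL function for which it is the exact Heavy Ball trajectory. We write $X\asymp Y$ when $X/Y$ is bounded above and below by positive constants.

### 4.2 Extending Data From a Curve to a PL Function

**Lemma 5.** *Write points of $\mathbb R^d$, $d\ge2$, as $(y,\tau)\in\mathbb R^{d-1}\times\mathbb R$. Let $\Theta(\tau)=(Y(\tau),\tau)$ and $g(\tau)=(b(\tau),\pi(\tau))$ be Lipschitz on a closed interval. Let $f\ge0$ be locally Lipschitz there, with*
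$$f'=\langle g,\Theta'\rangle\ \text{ a.e.},\qquad\|g\|^2\le Cf,\qquad f\le C\|b\|^2 .$$
*Then some $J$ satisfying (S1), (S2) and (PL) has $J\circ\Theta=f$ and $(\nabla J)\circ\Theta=g$.*

**Proof.** *Step 1: A smooth extension.* We may assume that the interval is $\mathbb R$. Indeed, beyond a finite endpoint $\tau_*$, keep $Y$ and $b$ constant. Let $\pi$ go linearly to zero over a length $c\sqrt{f(\tau_*)}$, and continue $f$ by $f'=\pi$. For small $c$, this changes $f$ by at most half.

We have
$$f(\tau')-f(\tau)-\langle g(\tau),\Theta(\tau')-\Theta(\tau)\rangle=\int_\tau^{\tau'}\langle g(s)-g(\tau),\Theta'(s)\rangle\,ds=O(|\tau'-\tau|^2),$$
and $|\tau'-\tau|\le\|\Theta(\tau')-\Theta(\tau)\|$. Lemma 3 thus gives a function $F$ with Lipschitz gradient that matches $f$ and $g$ on the curve.

*Step 2: A model PL function.* Put $\kappa=\|b\|^2/(2f)$ where $f>0$, and $\kappa=1$ elsewhere. Then $\kappa\asymp1$, $\sqrt f$ is Lipschitz, and $|\kappa'|=O(1/\sqrt f)$ where $f>0$. Hence $Y_0=Y-b/\kappa$ is Lipschitz. Also,
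$$\tfrac\kappa2\|y-Y_0\|^2=f+\langle b,y-Y\rangle+\tfrac\kappa2\|y-Y\|^2.\tag{14}$$

We smooth this expression in $\tau$ by the regularized distance method of [10]. Fix a smooth probability density $\varphi$ supported in $[-1,1]$, and set
$$\widehat W(r,\tau)=\int W(\tau-rs)\varphi(s)\,ds .$$
If $W$ is bounded, the $k$-th derivatives of $\widehat W$ are $O(r^{-k})$. If $W$ is Lipschitz, they are $O(r^{1-k})$ for $k\ge1$.

Let $\delta>0$ be small. Constants in $O(\cdot)$ and $\asymp$ do not depend on $\delta$, while those in $O_\delta(\cdot)$ may. For $W\in\{Y_0,Y\}$, the contraction principle shows that
$$y=z+\widehat W(\delta^2\|z\|,\tau)$$
has a unique solution $z=Z_W(y,\tau)$, which is Lipschitz in $(y,\tau)$. It satisfies $Z_W=y-W(\tau)+O(\delta^2\|Z_W\|)$, so it vanishes exactly on the graph of $W$. Off that graph it is smooth, and implicit differentiation gives
$$D_yZ_W=I+O(\delta^2),\qquad D^2Z_W=O_\delta(1/\|Z_W\|).$$

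Write $z=Z_{Y_0}$ and $\tilde z=Z_Y$, and define
$$N(z,\tau)=\int_0^{\|z\|}s^3\,\widehat{\kappa^2}(\delta^2s,\tau)\,ds,\qquad J_0(y,\tau)=\sqrt{N(z(y,\tau),\tau)} .$$
For $z\ne0$ we have $N\asymp\|z\|^4$, $\|\nabla_zN\|\asymp\|z\|^3$, and $D^kN=O_\delta(\|z\|^{4-k})$ for $k=1,2$. Consequently,
$$J_0\asymp\|z\|^2,\qquad\|\nabla_yJ_0\|\asymp\|z\|,\qquad\nabla J_0=O_\delta(\|z\|),\qquad D^2J_0=O_\delta(1).\tag{15}$$

*Step 3: Gluing.* Let $\chi_0$ be smooth and $[0,1]$-valued, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Set $J=0$ where $z=0$. Elsewhere, set
$$\chi=\chi_0\Big(\frac{\|\tilde z\|}{\delta\|z\|}\Big),\qquad J=J_0+\chi\,(F-J_0).$$
Outside $\mathcal N=\{z\ne0,\ \|\tilde z\|\le2\delta\|z\|\}$ we have $J=J_0$, and (15) gives (PL) there.

On $\mathcal N$ we have $\|y-Y\|\le3\delta\|y-Y_0\|$. Hence $\|z\|\asymp\|Y-Y_0\|\asymp\sqrt f$ and $\|y-Y\|=O(\delta\sqrt f)$. Over the averaging windows in the definition of $N$, $\kappa$ varies by $O(\delta^2)$. Therefore, by (14),
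$$J_0=f+\langle b,y-Y\rangle+O(\delta^2f),\qquad\nabla_yJ_0=b+O(\delta\sqrt f).$$
The function $F$ has the same two expansions, and $\nabla_y\chi=O(1/(\delta\sqrt f))$. It follows that
$$J=f+O(\delta f),\qquad\nabla_yJ=b+O(\delta\sqrt f)\qquad\text{on }\mathcal N .$$
Fix $\delta$ small enough. Since $\|b\|\asymp\sqrt f$, the function $J$ is then nonnegative and satisfies (S2) and (PL).

It remains to check (S1). On $\mathcal N$ we have $F-J_0=O(\|z\|^2)$, $\nabla(F-J_0)=O_\delta(\|z\|)$ and $D^k\chi=O_\delta(\|z\|^{-k})$ for $k=1,2$. Thus $\nabla J$ is locally Lipschitz off the graph of $Y_0$, with a uniform constant. Moreover, $\sqrt J$ and $\|\nabla J\|$ are bounded by a multiple of the distance to that graph. So $\nabla J$ exists and vanishes on the graph, and is globally Lipschitz.

If $f(\tau)>0$, then $J=F$ near $\Theta(\tau)$. If $f(\tau)=0$, then $g(\tau)=0$ and $\Theta(\tau)$ lies on the graph of $Y_0$. In both cases $J$ matches the data. ∎

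### 4.3 The Effective Time Cannot Be Improved

**Theorem 3.** *Let $d\ge3$. Let $\{A_t\}$ be deterministic and diagonal, with $m_ta_t\to0$ and $\sum a_t=\infty$. For every $\lambda>0$, there are a function $J$ satisfying (S1), (S2) and (PL), and a constant $c>0$, such that the iterates of (1) with $h_{t+1}=\nabla J(\theta_t)$ and $\theta_{-1}=\theta_0=0$ satisfy*
$$J(\theta_t)\ge c\,e^{-\lambda\Lambda_t}\qquad\text{for all }t .$$

**Proof.** We prescribe gradients that follow a direction of nearly least energy and have only negative entries. The trajectory then increases in every coordinate, so it is a Lipschitz graph, as Lemma 5 requires. Positive constants $c,C$ may depend on $d$, $\lambda$ and the schedule.

*Step 1: A direction of low energy.* By Lemma 4(c), a minimizer for $\Lambda_n$ satisfies
$$\mathcal E_{0,t}\le\Lambda_n-\Lambda_{t,n}\le\Lambda_t+C\qquad(t\le n).$$
A diagonal argument gives an infinite sequence of unit vectors $p_t$ with $\mathcal E_{0,t}(p)\le\Lambda_t+C$ for all $t$. Since $G_t$ is diagonal, taking absolute values of the entries does not increase the energy. So we assume $p_t\ge0$ entrywise. As $\mathcal E_{0,s}(p)\ge\Lambda_s$, we also have $\mathcal E_{s,t}(p)\le T_t-T_s+C$.

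Define $q(r)>0$ by
$$q(r)^2=e^{-|r|}+\sum_te^{-|r-T_t|}\,\mathcal E_{t,t+1}(p).$$
Then $q$ is bounded, $\log q$ is Lipschitz, and
$$\int_0^{T_t}q^2\le1+2\mathcal E_{0,t}(p)+q(T_t)^2\le2\Lambda_t+C.\tag{16}$$

The indices with $T_t$ within a fixed distance of $r$ carry energy $O(q(r)^2)$. By Cauchy–Schwarz, $p_t$ varies by $O(q(r))$ over these indices. Also, $p_t^\top G_tp_t\ge a_t\min_ip_{t,i}^2$. Summing over a window of $T$-length between $1$ and $1+\sup_ja_j$ shows that $\min_ip_{t,i}\le Cq(T_t)$ for every $t$.

Let $\Sigma$ be the set of nonnegative unit vectors with at least one zero entry. We have shown that $\operatorname{dist}(p_t,\Sigma)\le Cq(T_t)$. For each integer $k\ge0$, let $P(k)\in\Sigma$ be nearest to the first $p_t$ with $T_t\ge k$. Then
$$\|P(k+1)-P(k)\|\le Cq(k),\qquad\|p_t-P(k)\|\le Cq(k)\ \text{ if }T_t\in[k,k+1).\tag{17}$$
Up to this point we have used only $d\ge2$.

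The set $\Sigma$ is the radial projection of the boundary of a simplex, so it is bi-Lipschitz equivalent to the sphere $S^{d-2}$. As $d\ge3$, any two of its points are joined within $\Sigma$ by a path of length at most $C$ times their distance. Thus $P$ extends to a path $P:[0,\infty)\to\Sigma$ with $\|P'\|\le Cq$.

Let $\mathbf 1$ be the vector of ones, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Define
$$\nu(r)=\exp\Big(-\frac\lambda4\int_0^rq^2\Big),\qquad\omega=\nu q,\qquad\Gamma=\nu\,(P+q\mathbf 1).$$
Both $\log\nu$ and $\log\omega$ are Lipschitz, and
$$\Gamma\ge\omega\mathbf 1,\qquad\|\Gamma'\|\le C\omega,\qquad\frac\nu{\sqrt d}\le\|\Pi\Gamma\|\le\|\Gamma\|\le C\nu,\tag{18}$$
$$\int_r^\infty\omega^2=\frac2\lambda\big(\nu(r)^2-\nu(\infty)^2\big).\tag{19}$$
The lower bound on $\|\Pi\Gamma\|$ holds because $P$ has a zero entry.

*Step 2: The trajectory.* Momentum delays the motion, so we delay the clock too. Put
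$$\ell_0=0,\qquad\ell_{t+1}=\beta_t(\ell_t+a_t),\qquad r_t=T_t-\ell_t .$$
By induction, $0\le\ell_t\le\sup_jm_ja_j$. Also $r_0=0$, $r_t\to\infty$, and $r_{t+1}-r_t=(\ell_t+a_t)/m_t$. Write $q_t,\nu_t,\omega_t$ for the values at $T_t$. They are comparable to the corresponding values on $[r_t,r_{t+1}]$.

Let $\Gamma_t=\Gamma(r_t)$, and run (1) from $\theta_{-1}=\theta_0=0$ with $h_{t+1}=-\Gamma_t$. By (5), $u_t$ and $v_t$ are entrywise nonnegative. By (18), $\|G_t\Gamma_t\|_1\ge c_1a_t\omega_t$ for some $c_1>0$.

Since $\omega_{t+1}\le(1+Ca_t)\omega_t$, there is a $C_1\ge1$ such that
$$\ell_{t+1}\omega_{t+1}\le\beta_t\omega_t(\ell_t+C_1a_t).$$
On the other hand, $\|u_{t+1}\|_1=\beta_t(\|u_t\|_1+\|G_t\Gamma_t\|_1)$. Induction gives $\|u_t\|_1\ge(c_1/C_1)\ell_t\omega_t$. Hence, by (5) and (18),
$$\|v_{t+1}\|_1\ge c\,\omega_t(r_{t+1}-r_t),\qquad\|\Gamma(r)-\Gamma_t\|\le C\|v_{t+1}\|\ \text{ for }r\in[r_t,r_{t+1}].\tag{20}$$

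*Step 3: The remaining descent.* We claim that
$$\sum_{j\ge t}\big(\langle\Gamma_j,v_{j+1}\rangle+m_j\|v_{j+1}\|^2\big)\le C\nu_t^2.\tag{21}$$

First, (17) gives $\Gamma_j^\top G_j\Gamma_j\le C\nu_j^2(\mathcal E_{j,j+1}(p)+a_jq_j^2)$. The sum of these terms over $T_j\in[r,r+1)$ is at most $C\int_r^{r+1}\omega^2$. By (19),
$$\sum_{j\ge t}\Gamma_j^\top G_j\Gamma_j\le C\nu_t^2 .$$

Second, the ratio $U_t=\|u_t\|/\nu_t$ satisfies $U_{t+1}\le(1-1/m_t)(1+Ca_t)(U_t+Ca_t)$. As $m_ta_t\to0$, we have $U_{t+1}\le\max(U_t,1)$ for large $t$. So $\|u_t\|\le C\nu_t$.

Third, $u_j=m_jv_{j+1}-G_j\Gamma_j$ and $u_{j+1}=(m_j-1)v_{j+1}$. Hence
$$\|u_j\|^2-\|u_{j+1}\|^2\ge\tfrac12m_j\|v_{j+1}\|^2-2m_ja_j\,\Gamma_j^\top G_j\Gamma_j .$$
Summing gives $\sum_{j\ge t}m_j\|v_{j+1}\|^2\le C\nu_t^2$.

Finally, $v_{j+1}=G_j\Gamma_j+u_j-u_{j+1}$, so
$$\langle\Gamma_j,v_{j+1}\rangle=\Gamma_j^\top G_j\Gamma_j+\langle\Gamma_j,u_j\rangle-\langle\Gamma_{j+1},u_{j+1}\rangle+\langle\Gamma_{j+1}-\Gamma_j,u_{j+1}\rangle .$$
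The last term is $O(m_j\|v_{j+1}\|^2)$ by (20), and $0\le\langle\Gamma_j,u_j\rangle\le C\nu_j^2$. Summing proves (21).

*Step 4: The objective function.* Use the orthogonal coordinates $y=\Pi\theta$ and $\tau=\langle\mathbf 1,\theta\rangle/\sqrt d$. The values $\tau_t$ along the trajectory satisfy $\tau_{t+1}-\tau_t=\|v_{t+1}\|_1/\sqrt d$. Let $\tau_\infty\le\infty$ be their limit.

Define $\Theta(\tau)$ and $r(\tau)$ on $[0,\tau_\infty)$ by linear interpolation of $\Theta(\tau_t)=\theta_t$ and $r(\tau_t)=r_t$. By (20) this is well defined, and by (18) and (20) both $\Theta$ and $g(\tau):=-\Gamma(r(\tau))$ are Lipschitz. Put
$$f(\tau)=\nu(\infty)^2+\int_\tau^{\tau_\infty}\langle\Gamma(r(s)),\Theta'(s)\rangle\,ds .$$
By (18) and (20), the integrand is at least $c\,\omega(r(s))^2r'(s)$. Its integral over the $j$-th segment is $\langle\Gamma_j,v_{j+1}\rangle+O(\|v_{j+1}\|^2)$. So (18), (19) and (21) give
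$$f(\tau)\asymp\nu(r(\tau))^2\asymp\|\Pi g(\tau)\|^2\asymp\|g(\tau)\|^2 .$$
If $\tau_\infty$ is finite, extend the data to it by continuity.

Lemma 5 now provides $J$ with $\nabla J(\theta_t)=-\Gamma_t$ for all $t$. Thus $\{\theta_t\}$ is the exact-gradient trajectory for $J$. By (16),
$$J(\theta_t)=f(\tau_t)\ge c\,\nu_t^2\ge c\,e^{-\lambda\Lambda_t}.\qquad∎$$

**Theorem 4.** *Let $d\ge1$, and let $\{A_t\}$ be deterministic and diagonal with $m_ta_t\to0$. Consider functions satisfying (S1) and (S2), and arbitrary initial conditions. The following statements are equivalent.*

1. *$\Lambda_t\to\infty$.*
2. *$J(\theta_t)\to0$ almost surely, for every $J$ satisfying (KL') and every stochastic gradient satisfying (2) and (6).*
3. *$J(\theta_t)\to0$ for every $J$ satisfying (PL), when exact gradients are used.*

**Proof.** Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose now that $\Lambda_t$ is bounded. We show that statement 3 fails.

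Assume first that $\sum_t(G_t)_{ii}<\infty$ for some $i$. Take $J=\frac\epsilon2\|\theta\|^2$ with $\epsilon\sum_t(G_t)_{ii}\le\frac12$, and start at rest at the $i$-th unit vector. By (5),
$$w_{t+1,i}=w_{t,i}-\epsilon(G_t)_{ii}\theta_{t,i},\qquad\theta_{t+1}=\beta_t\theta_t+(1-\beta_t)w_{t+1}.$$
By induction, $w_{t,i}$ and $\theta_{t,i}$ stay in $[\frac12,1]$, so statement 3 fails.

Assume next that all these sums diverge. Then $d\ne1$, by Lemma 4(a). If $d=2$, then (16) gives $q\to0$, and $\Sigma$ consists of the two coordinate vectors. By (17), $p_t$ converges to one of them. Finite energy then forces the corresponding sum to converge, a contradiction. Hence $d\ge3$, and Theorem 3 gives a PL function with $\inf_tJ(\theta_t)>0$. ∎

## 5 Examples

**Example 1 (cyclic updating with lengthening phases).** Let $d\ge3$, let the momentum be constant, and use the step size $(t+1)^{-2/3}$ on one coordinate at a time. In phase $k$, update coordinate $k\bmod d$ until $T_t$ has increased by $H_k\asymp k^\kappa$, where $\kappa\ge0$. Each coordinate then has step sizes that are square summable but not summable, while $\lambda_{\min}(A_t)=0$ for all $t$.

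After $k\ge d$ phases,
$$\Lambda_t\asymp\sum_{j\le k}j^{-\kappa}.$$
The lower bound is (13), applied to groups of $d$ phases. For the upper bound, rotate $p_t$ uniformly from coordinate vector $j-2$ to coordinate vector $j-1$ (modulo $d$) during phase $j$. This path avoids the active coordinate and costs at most $\pi^2/(4H_j)$.

By Theorems 2 and 3, the worst-case error on PL functions with exact gradients is as follows.

| Phase growth | Error after $k$ phases |
|---|---|
| $0\le\kappa<1$ | $\exp(-\Theta(k^{1-\kappa}))$ |
| $\kappa=1$ | $k^{-\Theta(1)}$ |
| $\kappa>1$ | need not tend to zero |

**Example 2 (the bias condition).** Let $d=1$, with constant momentum and bounded deterministic $a_t>0$. Suppose $B_t\in(0,1]$ is deterministic and nonincreasing, and $\sum a_tB_t^2=\infty$. Start at rest at $0$ and use $h_{t+1}=-B_t/2$. Then $w_t\uparrow\infty$ and $0\le u_t\le U$ for some constant $U$.

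Put $b=B_t/2$ on $[w_t,w_{t+1})$, so that $\int_0^\infty b=\infty$. Define an even function $J$ by $J(0)=0$ and
$$J'(x)=\min\Big\{x,\int_{x+U}^{x+U+1}b\Big\},\qquad x\ge0 .$$
This function satisfies (S1), (S2), (KL') and (NSC), and $0\le J'(\theta_t)\le B_t/2$. Thus (2) holds with $M_t=0$, yet $J(\theta_t)\to\infty$. So the second condition in (6) cannot be weakened for such sequences.

## 6 Conclusions and Future Work

For SHB with arbitrary block updating, the effective time $\Lambda_t$ plays the role that $\sum\alpha_t$ plays under full updating. Its divergence gives almost sure convergence under the error model of [18]. For deterministic block schedules with vanishing steps, its divergence is also necessary, and for $d\ge3$ it determines the worst-case rate on PL functions up to the constant in the exponent.

Some questions remain open. The converse theorems do not cover non-diagonal step sizes. The functions in Theorem 3 have unbounded sets of minimizers, so we do not claim necessity under (NSC). Finally, the analysis does not cover random momentum, or momentum that approaches one so quickly that the first condition in (6) fails.
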